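# The growth of Geoffrion's gain-to-loss ratios in linear fractional vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

By a theorem of Choo (Oper Res 32:216–220, 1984), efficiency and Geoffrion's proper efficiency coincide for linear fractional vector optimization problems on bounded polyhedra. We determine the rate at which this fails on unbounded polyhedra, assuming only that the denominators are positive on the constraint set. At every efficient solution, the best Geoffrion constant over the feasible points within distance $R$ is either bounded or of exact order $R^\gamma$, where $\gamma$ equals $1$, $1/k$ or $1-1/k$ for an integer $k\ge2$. We give a formula for $\gamma$ in terms of finitely many systems of linear inequalities, and we list the exponents that occur with $m$ criteria and $n$ variables. The bounded case, $\gamma=0$, yields a necessary and sufficient condition for proper efficiency. If at least one solution is proper, then the efficient values with $0<\gamma\le1/k$ form a set of dimension at most $m-1-k$. For any fixed constraint set and denominators, and for almost all numerators, either all efficient solutions are proper or all have $\gamma=1$.

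**Keywords** Linear fractional vector optimization · Geoffrion's proper efficiency · Gain-to-loss ratio · Growth exponent · Recession cone · Error bound · Genericity

**Mathematics Subject Classification** 90C29 · 90C32 · 90C31 · 14P10

## 1 Introduction

A linear fractional vector optimization problem (LFVOP) asks for the simultaneous minimization of $m$ ratios of affine functions on a polyhedron in $\mathbb R^n$. Such models are used in finance and planning; see Steuer [18]. The structure of their solution sets was investigated by Choo and Atkins [5], Yen and Phuong [22], and many later authors.

Geoffrion [6] called an efficient solution *proper* if no criterion can gain more than a fixed multiple of the largest loss in the other criteria. All efficient solutions are proper when the criteria are linear (Isermann [13]), and also for LFVOPs with bounded constraint sets (Choo [4]). Tuyen [20] extended the latter result to approximate solutions. An example of Chew and Choo [3] shows that boundedness cannot be omitted.

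The unbounded case was taken up by Huong, Yao and Yen [10]. They proved properness under two regularity conditions on the recession cone if $m=2$, and under three if $m\ge3$. They asked for necessary and sufficient conditions under which all efficient solutions are proper (Q1), for special properties of improper solutions (Q2), and whether almost all LFVOPs are free of improper solutions (Q3).

Further sufficient conditions for properness appear in [9,11], and Borwein's weaker notion is treated in [8]. Huong and Yen [12] found sufficient conditions and different necessary conditions for improperness, and asked how the gap between them can be narrowed. For the existence of proper solutions in more general unbounded problems, see [14,15]. These results concern whether a Geoffrion constant exists. We know of no earlier result on the size of the gain-to-loss ratios at an improper solution of a LFVOP.

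Choo's theorem suggests how to measure that size. Every efficient solution $\bar x$ has a finite best Geoffrion constant $M(\bar x,R)$ relative to the feasible points within distance $R$. Our main result, Theorem 3.5, states that $1+M(\bar x,R)$ has exact order $R^{\gamma}$, with

$$\gamma\in\Big\{0,\ \dots,\ \tfrac15,\ \tfrac14,\ \tfrac13,\ \tfrac12,\ \tfrac23,\ \tfrac34,\ \tfrac45,\ \dots,\ 1\Big\},$$

and gives a formula for $\gamma$. No regularity condition is needed. General semi-algebraic arguments would give only some rational exponent, whereas here a rate such as $R^{2/5}$ is impossible in every dimension. Theorem 4.3 lists the exponents that occur for given $m$ and $n$.

The case $\gamma=0$ characterizes the proper solutions. This is a pointwise answer to (Q1), and it closes the gap left in [12]. The conditions in [10,12] test one direction of recession at a time. We show that improperness is visible along a half-line exactly when $\gamma=1$, and we detect the intermediate exponents on polynomial curves built from several directions.

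The growth law and a sharp dimension bound (Theorem 4.4) respond to (Q2). We answer (Q3) affirmatively, and we prove an all-or-nothing law in which only the numerators are generic (Theorem 4.5). We also find the sharp worst-case radius needed to approximate a bounded part of the set of attainable values (Theorem 4.8).

Our tools are Hoffman's error bound [7] and a Charnes–Cooper substitution [2]. The exponent is read off from one monotone map on sets of criteria, iterated downwards from the full set and upwards from the empty set. This construction is analogous to Wong's two sequences of subspaces for a matrix pencil [21]. The principle that the length of a chain determines an exponent is also familiar from Rothblum's index theorem [16] and from Sturm's error bounds [19].

Section 2 contains definitions, a motivating example and three auxiliary facts. The growth law is proved in Sect. 3, and its consequences are developed in Sect. 4. Section 5 collects remarks and open questions.

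## 2 Preliminaries

We use the Euclidean norm, and inequalities between vectors are componentwise. The unit coordinate vectors of $\mathbb R^m$ are $e_1,\dots,e_m$, and $e=(1,\dots,1)$. We write $X\lesssim Y$ if $X\le NY$ for a constant $N>0$ depending only on the problem and on objects that have been fixed, such as the solution under study. We write $X\asymp Y$ if $X\lesssim Y$ and $Y\lesssim X$.

Let $K=\{x\in\mathbb R^n: Cx\le d\}$ and $I=\{1,\dots,m\}$. For $j\in I$ put

$$q_j(x)=b_j^Tx+\beta_j,\qquad f_j(x)=\frac{a_j^Tx+\alpha_j}{q_j(x)} .$$

*Throughout, $K$ is nonempty and every $q_j$ is positive on $K$.* With $f=(f_1,\dots,f_m)$, we study the problem

$$\text{(VP)}\qquad \text{Minimize } f(x)\ \text{ subject to } x\in K .$$

An affine function that is bounded below on a polyhedron attains its infimum there. Hence there is $\mu>0$ with $q_j\ge\mu$ on $K$ for all $j$. The recession cone of $K$ is $P=\{v:Cv\le0\}$. Positivity of the denominators implies

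$$b_j^Tv\ge0\qquad(v\in P,\ j\in I).\tag{2.1}$$

**Definition 2.1** A point $\bar x\in K$ is *efficient* if no $x\in K$ satisfies $f(x)\le f(\bar x)$ and $f(x)\ne f(\bar x)$. The set of efficient solutions is denoted by $E$, and the elements of $f(E)$ are the *efficient values*.

For $\bar x\in E$ and $x\in K$, the largest gain and the largest loss are

$$G(x)=\max_{i\in I}\big(f_i(\bar x)-f_i(x)\big),\qquad L(x)=\max_{j\in I}\big(f_j(x)-f_j(\bar x)\big).$$

By efficiency, $G(x)>0$ implies $L(x)>0$.

**Definition 2.2** The *Geoffrion constant of $\bar x\in E$ at radius $R$* is

$$M(\bar x,R)=\sup\Big\{\frac{G(x)}{L(x)}:\ x\in K,\ \|x-\bar x\|\le R,\ G(x)>0\Big\},$$

where $\sup\emptyset=0$. The solution $\bar x$ is *properly efficient*, written $\bar x\in E^{Ge}$, if $\sup_{R>0}M(\bar x,R)<\infty$.

This is the notion of [6], because the most favorable loss with which to compare a given gain is the largest one.

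**Example 2.3** Let $K=\mathbb R^2_+$ and $f(x)=\big(-x_2,\ x_1,\ x_2/(1+x_1)\big)$. The origin is efficient. For $x_2>0$ one has

$$G(x)/L(x)=\min\{x_2/x_1,\ 1+x_1\},$$

where $x_2/0=+\infty$. This ratio is bounded on every half-line in $K$, but it equals $s$ at the point $(s,s^2)$. So the origin is improper, although no half-line reveals this.

For $\bar x\in K$, put $c_j=a_j-f_j(\bar x)b_j=q_j(\bar x)\nabla f_j(\bar x)$. Then

$$f_j(x)-f_j(\bar x)=\frac{c_j^T(x-\bar x)}{q_j(x)}\qquad(x\in K).\tag{2.2}$$

Let $T$ be the cone generated by $K-\bar x$. It is polyhedral and contains $P$. If $w\in T$, then $\bar x+\tau w\in K$ for all small $\tau>0$.

**Lemma 2.4** (Hoffman [7]) *For every matrix $H$ with $n$ columns there is $N>0$ with the following property. For each $z\in\mathbb R^n$ there is $v$ with $Hv\le0$ and $\|z-v\|\le N\max\{0,\max_r(Hz)_r\}$.*

The next two lemmas are elementary, and we claim no novelty for them. They are needed only in Sects. 4.2 and 4.4.

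For $y\in\mathbb R^m$, the set $K(y)=\{x\in K:f(x)\le y\}$ is described by the system

$$Cx\le d,\qquad (a_j-y_jb_j)^Tx\le y_j\beta_j-\alpha_j\quad(j\in I).\tag{2.3}$$

Let $\mathcal Q$ consist of the constant $1$ and those minors of the coefficient matrix of (2.3) that are nonzero polynomials in $y$. Each $y_j$ enters only one row. Therefore every $Q\in\mathcal Q$ is *multi-affine*, that is, affine in each variable separately, and has degree at most $\min\{m,n\}$.

**Lemma 2.5** *For every bounded set $B\subset\mathbb R^m$ there is $N>0$ such that, whenever $y\in B$ and $K(y)\neq\emptyset$, there exist $x\in K(y)$ and $Q\in\mathcal Q$ with $Q(y)\ne0$ and $\|x\|\le N/|Q(y)|$.*

*Proof* A minimal face of $K(y)$ is the solution set of a subsystem of (2.3) written as equations [17, Theorem 8.4]. If this subsystem has rank zero, take $x=0$ and $Q=1$. Otherwise choose a nonsingular submatrix of it of maximal size, set the remaining variables equal to zero, and apply Cramer's rule. The numerators come from a finite family of polynomials in $y$, so they are bounded on $B$. □

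The *multiplicity* of a nonzero polynomial $Q$ at $y$ is the least degree of a nonzero homogeneous part of $Q(y+\cdot)$. Dimension always means semi-algebraic dimension [1, Sect. 2.8]. A negative upper bound on the dimension means that the set is empty.

**Lemma 2.6** *Let $Q\ne0$ be multi-affine on $\mathbb R^m$ and let $k\ge1$. The points where $Q$ has multiplicity at least $k$ form an algebraic set of dimension at most $m-k$.*

*Proof* For $S\subset I$ write $\partial_S=\prod_{j\in S}\partial/\partial y_j$. The multiplicity at $y$ is the least $|S|$ with $\partial_SQ(y)\ne0$. So the set in question is algebraic, and it is covered by the sets

$$\{y:\ \partial_SQ(y)\ne0,\ \ \partial_{S\setminus\{j\}}Q(y)=0\ \text{ for all } j\in S\},\qquad |S|\ge k .$$

Since $Q$ is multi-affine, the Jacobian of these $|S|$ equations in the variables $y_j$, $j\in S$, is $\partial_SQ(y)$ times the identity matrix. Each covering set is thus empty or a submanifold of codimension $|S|$. □

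## 3 The exact order of growth of the Geoffrion constant

Fix $\bar x\in K$ and $i\in I$. For $J\subset I$ define

$$Z(J)=\{v\in P:\ b_i^Tv=0,\ \ c_j^Tv\le0\ \text{ for all } j\in J\},$$

$$\Phi(J)=\{j\in I:\ b_j^Tv=0\ \text{ for all } v\in Z(J)\}.$$

Thus $\Phi(J)$ lists the denominators that cannot be enlarged along a direction in $Z(J)$. Clearly $i\in\Phi(J)$. If $J\subset J'$, then $Z(J)\supset Z(J')$ and $\Phi(J)\subset\Phi(J')$. Put

$$D_0=I,\quad D_{h+1}=\Phi(D_h),\qquad\qquad A_0=\emptyset,\quad A_{h+1}=\Phi(A_h).$$

The sets $D_h$ decrease and the sets $A_h$ increase. Each sequence is constant as soon as two consecutive terms agree. In particular, $D_m$ and $A_m$ are fixed points of $\Phi$. We suppress the dependence of $Z,\Phi,D_h,A_h$ on $i$ and $\bar x$.

Call $v\in Z(J)$ *full for $J$* if $b_j^Tv>0$ for all $j\notin\Phi(J)$. By (2.1), a full vector is obtained by adding up one suitable element of $Z(J)$ for each $j\notin\Phi(J)$. Adding any element of $Z(J)$ to a full vector keeps it full. Hence, if $c_i^Tv<0$ for some $v\in Z(J)$, then the same holds for some full vector.

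**Definition 3.1** The *descending index* $k_i(\bar x)$ is the least $h\ge0$ for which the system

$$w\in T,\qquad c_i^Tw<0,\qquad c_j^Tw\le0\quad(j\in D_h)\tag{3.1}$$

has a solution. The *ascending index* $\ell_i$ is the least $h\ge1$ such that

$$c_i^Tv\ge0\quad\text{for all } v\in Z(A_h).\tag{3.2}$$

An index equals $\infty$ if there is no such $h$, and we put $1/\infty=0$.

If $\bar x\in E$, then (2.2) shows that (3.1) has no solution for $h=0$. So $k_i(\bar x)\ge1$.

**Lemma 3.2** *The sets $A_h$, the cones $Z(A_h)$ and the index $\ell_i$ do not depend on $\bar x$ or on $\alpha_1,\dots,\alpha_m$. Moreover, $\ell_i=\infty$ if and only if there is $v\in P$ such that*

$$b_i^Tv=0,\qquad a_i^Tv<0,\qquad a_j^Tv\le0\ \text{ whenever } b_j^Tv=0.\tag{3.3}$$

*Proof* Note that $c_j^Tv=a_j^Tv$ whenever $b_j^Tv=0$. We have $Z(A_0)=\{v\in P:b_i^Tv=0\}$, and $A_{h+1}$ is determined by $Z(A_h)$. Since $b_j$ vanishes on $Z(A_h)$ for $j\in A_{h+1}$,

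$$Z(A_{h+1})=\{v\in Z(A_h):\ a_j^Tv\le0\ \text{ for all } j\in A_{h+1}\}.$$

In (3.2) one may replace $c_i$ by $a_i$. The first assertion follows by induction.

If $\ell_i=\infty$, choose $v$ full for $A_m$ with $c_i^Tv<0$. Then $b_j^Tv=0$ implies $j\in\Phi(A_m)=A_m$, so (3.3) holds.

Conversely, let $v\in P$ satisfy (3.3) and put $J=\{j:b_j^Tv=0\}$. Then $v\in Z(J)$, whence $\Phi(J)\subset J$. By monotonicity, $A_h\subset J$ and $v\in Z(A_h)$ for all $h$. So $\ell_i=\infty$. □

Condition (3.3) is the sufficient condition for improperness in [12, Theorem 2].

The next lemma shows that the ascending index controls the gain at large losses, while the descending index controls it at small losses.

**Lemma 3.3** *Let $\bar x\in E$, $i\in I$, $k=k_i(\bar x)$ and $\ell=\ell_i$. There is $u_0\in(0,1]$ with the following property. Suppose that $R\ge1$, $u>0$, $x\in K$, $\|x-\bar x\|\le R$ and $f(x)\le f(\bar x)+ue$. Then the gain $t=f_i(\bar x)-f_i(x)$ satisfies, with constants independent of $R$, $u$ and $x$:*

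(a) $t\lesssim R\min\{1,u\}$;

(b) $t\lesssim\max\{1,u\}^{\ell}$ *if $\ell<\infty$;*

(c) $t\lesssim u+u^kR$ *if $u\le u_0$ and $k<\infty$;*

(d) $t\lesssim u$ *if $u\le u_0$ and $k=\infty$.*

*Proof* Put $z=(x-\bar x)/q_i(x)$. Then $Cz\le(d-C\bar x)/\mu$ and $b_i^Tz=1-q_i(\bar x)/q_i(x)$. Together with (2.2), this gives a constant $N_0$ such that

$$z\in T,\qquad t=-c_i^Tz,\qquad \|z\|\le N_0R,\qquad \max_r(Cz)_r\le N_0,\qquad |b_i^Tz|\le N_0.\tag{3.4}$$

By (2.2), $c_j^Tz\le u\,q_j(x)/q_i(x)=u\big(b_j^Tz+q_j(\bar x)/q_i(x)\big)$. After enlarging $N_0$, we get

$$c_j^Tz\le u\,(b_j^Tz+N_0)\qquad(j\in I).\tag{3.5}$$

The rest of the proof uses only (3.4) and (3.5).

For $J\subset I$ let $\sigma(J)=\max\big(\{0\}\cup\{c_j^Tz:j\in J\}\big)$. Apply Lemma 2.4 to the system defining $Z(J)$. By (3.4) there is $v_J\in Z(J)$ with

$$\|z-v_J\|\lesssim1+\sigma(J).\tag{3.6}$$

For $j\in\Phi(J)$ we have $b_j^Tz=b_j^T(z-v_J)\lesssim1+\sigma(J)$. There are finitely many sets $J$, so (3.5) yields one constant $N_1\ge1$ such that

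$$\sigma(\Phi(J))\le N_1u\,\big(1+\sigma(J)\big)\qquad\text{for all } J\subset I.\tag{3.7}$$

Put $u_0=1/(2N_1)$.

Let $h<k$. Since $z\in T$, Lemma 2.4 gives $w\in T$ with $c_j^Tw\le0$ for $j\in D_h$ and $\|z-w\|\lesssim\sigma(D_h)$. As (3.1) has no solution, $c_i^Tw\ge0$. Therefore

$$t\le c_i^T(w-z)\lesssim\sigma(D_h)\qquad(h<k).\tag{3.8}$$

(a) By (3.4), $t\lesssim R$. By (3.4) and (3.5), $\sigma(D_0)\lesssim uR$. Now use (3.8) with $h=0$.

(b) We have $\sigma(A_0)=0$. By (3.7) and induction, $\sigma(A_h)\lesssim\max\{1,u\}^h$ for $h\le\ell$. By (3.2), $c_i^Tv_{A_\ell}\ge0$. Hence (3.6) gives $t\le c_i^T(v_{A_\ell}-z)\lesssim1+\sigma(A_\ell)$.

(c) Start from $\sigma(D_0)\lesssim uR$ and apply (3.7) repeatedly. Since $u\le1$, this gives $\sigma(D_h)\lesssim u+u^{h+1}R$ for $h<k$. Use (3.8) with $h=k-1$.

(d) Since $\Phi(D_m)=D_m$ and $u\le u_0$, (3.7) gives $\sigma(D_m)\le N_1u+\frac12\sigma(D_m)$. So $\sigma(D_m)\le2N_1u$. Use (3.8) with $h=m$. □

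We now construct curves on which the ratios are as large as these estimates allow.

**Lemma 3.4** *Let $\bar x\in E$, $i\in I$, $k=k_i(\bar x)$ and $\ell=\ell_i$. In each case below there are $\delta,N>0$ and a polynomial curve $x(s)$ that lies in $K$ and has the stated properties for all large $s$.*

(a) *If $k<\infty$, then $\|x(s)-\bar x\|\le Ns^k$ and $f(x(s))\le f(\bar x)-\delta e_i+Ns^{-1}e$.*

(b) *If $2\le\ell<\infty$, then $\|x(s)-\bar x\|\le Ns^\ell$, $G(x(s))\ge\delta s^\ell$ and $L(x(s))\le Ns$.*

(c) *If $\ell=\infty$, then $\|x(s)-\bar x\|\le Ns$, $G(x(s))\ge\delta s$ and $L(x(s))\le N$.*

*The curve is a half-line in* (c), *and also in* (a) *when $k=1$.*

*Proof* (a) Let $w$ solve (3.1) for $h=k$, scaled so that $\bar x+w\in K$. For $0\le h<k$ let $v_h$ be full for $D_h$. For $s\ge1$ put

$$x(s)=\bar x+w+\sum_{h=0}^{k-1}s^{k-h}v_h\in K .$$

If $j\in D_k$, then $c_j^Tw\le0$ and $c_j^Tv_h\le0$ for all $h$. Hence $f_j(x(s))\le f_j(\bar x)$. In particular this applies to $j=i$. Since $q_i(x(s))=q_i(\bar x+w)$, the gain in $f_i$ is at least $\delta=-c_i^Tw/q_i(\bar x+w)>0$.

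Any other index $j$ belongs to $D_h\setminus D_{h+1}$ for some $h<k$. Then $c_j^Tv_g\le0$ for $g\le h$, so

$$c_j^T(x(s)-\bar x)\lesssim s^{k-h-1}.$$

By (2.1), $q_j(x(s))\ge s^{k-h}\,b_j^Tv_h$, and $b_j^Tv_h>0$ by fullness. So (2.2) gives $f_j(x(s))-f_j(\bar x)\lesssim s^{-1}$.

(b) For $0\le h<\ell$ let $v_h$ be full for $A_h$. Since (3.2) fails for $h=\ell-1$, we may assume that $c_i^Tv_{\ell-1}<0$. For $s\ge1$ put

$$x(s)=\bar x+\sum_{h=0}^{\ell-1}s^{h+1}v_h\in K .$$

Here $q_i(x(s))=q_i(\bar x)$. So the gain in $f_i$ is a polynomial in $s$ of degree $\ell$ with positive leading coefficient.

Given $j\in I$, let $h$ be the largest element of $\{0,\dots,\ell\}$ with $j\notin A_h$. Then $c_j^Tv_g\le0$ for $h<g<\ell$, so $c_j^T(x(s)-\bar x)\lesssim s^{h+1}$. We also have $s^h\lesssim q_j(x(s))$. This is clear for $h=0$, and for $h\ge1$ it follows from $b_j^Tv_{h-1}>0$ and (2.1). Thus $f_j(x(s))-f_j(\bar x)\lesssim s$.

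(c) Take $x(s)=\bar x+sv$ with $v$ as in (3.3). The gain in $f_i$ is $-s\,a_i^Tv/q_i(\bar x)$. If $b_j^Tv=0$, then $f_j$ does not increase along this half-line. If $b_j^Tv>0$, then $f_j$ is bounded on it. □

**Theorem 3.5** *For $\bar x\in E$ put*

$$\gamma(\bar x)=\max_{i\in I}\ \max\Big\{\frac1{k_i(\bar x)},\ 1-\frac1{\ell_i}\Big\}.\tag{3.9}$$

*There are constants $N_-,N_+>0$, depending on the problem and on $\bar x$, such that*

$$N_-R^{\gamma(\bar x)}\ \le\ 1+M(\bar x,R)\ \le\ N_+R^{\gamma(\bar x)}\qquad\text{for all } R\ge1.\tag{3.10}$$

*Proof* We begin with the upper estimate. Let $x\in K$, $\|x-\bar x\|\le R$ and $G(x)>0$. Choose $i$ with $t:=f_i(\bar x)-f_i(x)=G(x)$, and put $u=L(x)>0$. We use the notation of Lemma 3.3.

If $\ell=\infty$, then $t/u\lesssim R$ by part (a) of that lemma, and $\gamma(\bar x)=1$.

If $\ell<\infty$ and $u\ge u_0$, then $t\lesssim R$ by (a) and $t\lesssim u^\ell$ by (b). Hence

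$$\frac tu=t^{1-1/\ell}\cdot\frac{t^{1/\ell}}u\lesssim R^{1-1/\ell}.$$

Finally, let $\ell<\infty$ and $u<u_0$. If $k=\infty$, then $t/u\lesssim1$ by (d). If $k<\infty$, then (b) and (c) give

$$\frac tu\lesssim\min\Big\{\frac1u,\ 1+u^{k-1}R\Big\}\le2R^{1/k}.$$

The last inequality uses the first term when $u\ge R^{-1/k}$ and the second term otherwise. In all cases $t/u\lesssim R^{\gamma(\bar x)}$.

For the lower estimate it suffices to consider large $R$, since $1+M\ge1$. Fix $i$ and use the curves of Lemma 3.4. On them $G>0$, hence $L>0$.

- If $k<\infty$, the choice $s=(R/N)^{1/k}$ gives $M(\bar x,R)\ge\delta s/N\asymp R^{1/k}$.
- If $2\le\ell<\infty$, the choice $s=(R/N)^{1/\ell}$ gives $M(\bar x,R)\ge\delta s^{\ell-1}/N\asymp R^{1-1/\ell}$.
- If $\ell=\infty$, the choice $s=R/N$ gives $M(\bar x,R)\ge\delta s/N\asymp R$.

This covers every positive term in (3.9). □

We call $\gamma(\bar x)$ the *exponent* of $\bar x$. By Lemma 3.2, the number

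$$\gamma_*=\max_{i\in I}\,(1-1/\ell_i)$$

depends only on the problem, and $\gamma(\bar x)\ge\gamma_*$ for all $\bar x\in E$.

**Corollary 3.6** *Let $\bar x\in E$.*

(a) *One has $\bar x\in E^{Ge}$ if and only if $\ell_i=1$ and $k_i(\bar x)=\infty$ for all $i\in I$. In particular, $E^{Ge}=\emptyset$ if $\ell_i\ge2$ for some $i$.*

(b) *One has $\gamma(\bar x)=1$ if and only if there is a half-line in $K$ on which $G/L$, considered where $G>0$, is unbounded.*

*Proof* Part (a) is the case $\gamma(\bar x)=0$ of the theorem.

If $\gamma(\bar x)=1$, then $k_i(\bar x)=1$ or $\ell_i=\infty$ for some $i$, and Lemma 3.4 supplies the half-line. Conversely, let $G/L$ be unbounded on $\{x^0+sv:s\ge0\}\subset K$. By (3.10) it is bounded on bounded sets. For large $s$, each of $G$ and $L$ agrees with a single rational function of $s$. So $G/L$ is eventually a rational function tending to $+\infty$, and it grows at least linearly. Hence $\gamma(\bar x)=1$. □

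**Remark 3.7** One has $j\notin\Phi(J)$ exactly when the system $v\in Z(J)$, $b_j^Tv\ge1$ is solvable. The strict inequality in (3.1) and the negation of (3.2) can be normalized in the same way. So $\gamma(\bar x)$ is found by testing $O(m^3)$ systems of linear inequalities. Up to sign, their rows are rows of $C$ or vectors among the $b_j$ and $c_j$.

**Remark 3.8** Suppose that $b_1,\dots,b_m$ have the same zeros on $P$. Then $\Phi(J)=I$ for all $J$, and efficiency gives $k_i(\bar x)=\infty$ and $\ell_i=1$. This recovers the theorems of Isermann [13] and Choo [4], as well as [10, Proposition 4.2] on common denominators. None of these results was used above.

## 4 Further analysis

### 4.1 The possible exponents

In the following two examples the criteria are numbered from $0$.

**Example 4.1** Let $\ell\ge2$, $K=\mathbb R_+^\ell$, and

$$f_0(x)=-x_\ell,\qquad f_1(x)=x_1,\qquad f_j(x)=\frac{x_j}{1+x_{j-1}}\quad(2\le j\le\ell).$$

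Here $n=\ell$ and $m=\ell+1$. The point $\bar x=0$ is efficient.

For $i\ge1$ we have $c_i^Tw=w_i\ge0$ on $T$, so $k_i(0)=\infty$ and $\ell_i=1$. For $i=0$ we have $Z(I)=\{0\}$, so $k_0(0)=\infty$. Induction gives

$$A_h=\{0,\dots,h\},\qquad Z(A_h)=\{v\ge0:\ v_1=\dots=v_h=0\}\qquad(1\le h\le\ell).$$

Thus $\ell_0=\ell$ and $\gamma(0)=1-1/\ell$.

**Example 4.2** Let $k\ge1$ and $r\ge0$. The variables are $x=(x_0,\dots,x_k)$ and $p=(p_1,\dots,p_r)$. Write $\Sigma p=p_1+\dots+p_r$. Let

$$K=\{(x,p)\ge0:\ x_0+\Sigma p\le1\},$$

$$f_0=-x_0-2\Sigma p,\qquad f_j=\frac{x_{j-1}}{1+x_j}\quad(1\le j\le k),\qquad f_{k+j}=p_j\quad(1\le j\le r).$$

Here $m=n=k+r+1$. Every feasible point $(0,\bar p)$ is efficient. Indeed, $f(x,p)\le f(0,\bar p)$ forces $x_0=\dots=x_{k-1}=0$, $p\le\bar p$ and $\Sigma p\ge\Sigma\bar p$, so the two values are equal.

We compute the indices at $(0,\bar p)$. For $1\le i\le k$, the vector $c_i$ is nonnegative on $T$, so $k_i=\infty$ and $\ell_i=1$. Now let $f_i$ be one of the affine criteria. The cone $P$ is generated by the coordinate directions of $x_1,\dots,x_k$, and $c_i$ vanishes on it. So $\ell_i=1$, and therefore $\gamma_*=0$. Induction gives

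$$D_h=I\setminus\{k-h+1,\dots,k\}\quad(0\le h\le k),\qquad D_{k+1}=D_k.$$

Let $(w,w')\in T$ satisfy the weak inequalities in (3.1), where $w'$ is the $p$-component. Each $D_h$ contains the affine criteria, so

$$w'\le0,\qquad w_0+2\Sigma w'\ge0.\tag{4.1}$$

If $h<k$, then $1\in D_h$, which forces $w_0=0$. By (4.1), $w'=0$, and $f_i$ does not decrease. Thus $k_i\ge k$.

If $\Sigma\bar p<1$, the coordinate direction of $x_0$ solves (3.1) for $i=0$ and $h=k$. Hence $\gamma(0,\bar p)=1/k$.

If $\Sigma\bar p=1$, then $w_0+\Sigma w'\le0$ on $T$. With (4.1), this gives $w'=0$ and $w_0=0$ for every $h$. Hence $\gamma(0,\bar p)=0$.

For $r\ge1$ this problem has both proper and improper solutions, which is the situation asked about in [12, Question 2].

**Theorem 4.3** *Let $m\ge2$ and $n\ge1$. The exponents of efficient solutions of LFVOPs with $m$ criteria and $n$ variables are exactly the elements of*

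$$\{0,1\}\ \cup\ \Big\{\frac1k:\ 2\le k\le\min\{m,n\}-1\Big\}\ \cup\ \Big\{1-\frac1\ell:\ 2\le\ell\le\min\{m-1,n\}\Big\},$$

*where $k$ and $\ell$ are integers.*

*Proof* Let $\bar x\in E$ and suppose that $k=k_i(\bar x)<\infty$. Then $D_k\ne D_{k-1}$, so $D_0\supsetneq\dots\supsetneq D_k\ni i$. Hence $k\le m-1$.

Since $D_1\ne I$, the cone $Z(D_0)$ is nonzero. For $1\le h<k$ and $j\in D_h\setminus D_{h+1}$, the vector $b_j$ vanishes on $Z(D_{h-1})$ but not on the larger cone $Z(D_h)$. Consequently $\dim Z(D_{k-1})\ge k$. On $Z(D_{k-1})$ we have $c_i^Tv\le0$ because $i\in D_{k-1}$, and $c_i^Tv\ge0$ by the minimality of $k$. As $c_i\ne0$, it follows that $k\le n-1$.

Suppose next that $2\le\ell=\ell_i<\infty$. Then $A_0\subsetneq\dots\subsetneq A_\ell$. For $1\le h<\ell$ and $j\in A_{h+1}\setminus A_h$, the vector $b_j$ vanishes on $Z(A_h)$ but not on $Z(A_{h-1})$. Thus

$$n\ge\dim Z(A_0)>\dots>\dim Z(A_{\ell-1})\ge1,$$

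and $\ell\le n$.

To bound $\ell$ by $m-1$, choose $v\in Z(A_1)$ with $c_i^Tv<0$. If $A_1=\{i\}$, then for each $v'\in Z(A_0)$ we have $v'+\tau v\in Z(A_1)$ for large $\tau$. The cones $Z(A_0)$ and $Z(A_1)$ would then have the same span, giving $A_2=A_1$. So $|A_1|\ge2$, and $m\ge|A_\ell|\ge\ell+1$. By (3.9), every exponent belongs to the stated set.

Conversely, constant criteria give the exponent $0$. The problem $f(x)=(-x,\ x/(1+x))$ on $\mathbb R_+$ has $M(0,R)=1+R$. Examples 4.1 and 4.2 give the other values with the least admissible $m$ and $n$. Adding zero criteria, or variables constrained to be zero, does not change $M(\bar x,R)$. □

In particular, $M(\bar x,R)=o(R^{1/(m-1)})$ already implies that $\bar x$ is proper. For $m=2$, improperness is always visible along a half-line. For $m\ge3$ and $n\ge2$ it need not be.

### 4.2 The size of the set of improper values

The set $f(E)$ has dimension at most $m-1$. The values whose exponent exceeds $\gamma_*$ obey smaller bounds, which decrease as the growth becomes slower.

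**Theorem 4.4** *For every integer $k\ge1$, the set*

$$Y_k=\{f(\bar x):\ \bar x\in E,\ \ \gamma_*<\gamma(\bar x)\le1/k\}$$

*is semi-algebraic, and $\dim Y_k\le m-1-k$. For all $m$ and $k$ with $1\le k\le m-1$, some problem attains this bound. If $E^{Ge}\ne\emptyset$, then $\gamma_*=0$ and $\dim f(E\setminus E^{Ge})\le m-2$.*

*Proof* The indices $k_i(\bar x)$ take finitely many values, each described by a first-order condition on $\bar x$. By the Tarski–Seidenberg theorem, $Y_k$ and the sets

$$Y_{k,i}=\{f(\bar x):\ \bar x\in E,\ k\le k_i(\bar x)<\infty\}\qquad(i\in I)$$

are semi-algebraic. By (3.9), $Y_k\subset\bigcup_iY_{k,i}$.

Let $W$ be the set of points at which some $Q\in\mathcal Q$ has multiplicity at least $k$. By Lemma 2.6, $W$ is algebraic and $\dim W\le m-k$.

Take $\bar x\in E$ with $k\le k_i(\bar x)<\infty$, put $y=f(\bar x)$, and let $\delta$ be as in Lemma 3.4(a). We claim that $y':=y-\tau e_i$ belongs to $W$ for every $\tau\in(0,\delta]$.

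Suppose that $y'\notin W$. Choose $\xi\in(0,1]^m$ at which the lowest homogeneous parts of all the polynomials $Q(y'+\cdot)$, $Q\in\mathcal Q$, are nonzero. Then, for small $\varepsilon>0$,

$$\varepsilon^{k-1}\lesssim|Q(y'+\varepsilon\xi)|\qquad(Q\in\mathcal Q).$$

By Lemma 3.4(a), $K(y'+\varepsilon\xi)$ is nonempty. By Lemma 2.5, it contains a point $x_\varepsilon$ with $\|x_\varepsilon\|\lesssim\varepsilon^{1-k}$. This point satisfies $f(x_\varepsilon)\le y+\varepsilon e$ and gains at least $\tau-\varepsilon$ in $f_i$. Lemma 3.3(c), with $u=\varepsilon$ and $R=\max\{1,\|x_\varepsilon-\bar x\|\}$, gives

$$\tau-\varepsilon\lesssim\varepsilon+\varepsilon^{k_i(\bar x)}\varepsilon^{1-k}\le2\varepsilon .$$

This is false for small $\varepsilon$, which proves the claim.

Since $W$ is algebraic, it contains the whole line $y+\mathbb Re_i$. Two efficient values cannot differ in exactly one coordinate. Hence $(y,\tau)\mapsto y-\tau e_i$ is a semi-algebraic injection of $Y_{k,i}\times\mathbb R$ into $W$. If $Y_{k,i}$ is nonempty, this gives $\dim Y_{k,i}+1\le m-k$.

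In Example 4.2 with $r=m-1-k$, the values $f(0,\bar p)$ with $\Sigma\bar p<1$ form an $r$-dimensional subset of $Y_k$. Finally, if $E^{Ge}\ne\emptyset$, then $\gamma_*=0$ by Corollary 3.6, and so $f(E\setminus E^{Ge})=Y_1$. □

### 4.3 Generic problems

Fix $K$ and the denominators. We say that $(a_1,\dots,a_m)$ is *in general position* if, for every face $F$ of $P$ and every nonempty $S\subset I$, the linear map

$$\operatorname{span}F\to\mathbb R^S,\qquad v\mapsto(a_j^Tv)_{j\in S}\tag{4.2}$$

is injective or surjective. These are finitely many maximal rank conditions, so they hold outside a proper algebraic subset of $\mathbb R^{mn}$.

**Theorem 4.5** *If $(a_1,\dots,a_m)$ is in general position, then exactly one of the following alternatives holds, and it is the same for all $\alpha_1,\dots,\alpha_m$:*

(i) *$\gamma_*=1$, and every efficient solution is improper with exponent $1$;*

(ii) *$\gamma_*=0$, and $E^{Ge}=E$.*

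*Proof* We first establish a perturbation property.

(∗) *Let $v\in P\setminus\{0\}$ and $J\subset I$ satisfy $a_j^Tv\le0$ for $j\in J$. Then there is $v'\in P$ with $a_j^Tv'<0$ for $j\in J$ and $\{j:b_j^Tv'=0\}=\{j:b_j^Tv=0\}$.*

Let $F$ be the face of $P$ containing $v$ in its relative interior, and put $S=\{j\in J:a_j^Tv=0\}$. If $S$ is empty, take $v'=v$. Otherwise the map (4.2) is not injective, so it is surjective. Choose $w\in\operatorname{span}F$ with $a_j^Tw=-1$ for $j\in S$. For small $\tau>0$, the vector $v'=v+\tau w$ lies in the relative interior of $F$ and satisfies $a_j^Tv'<0$ for $j\in J$. By (2.1), $b_j$ vanishes at a relative interior point of $F$ only if it vanishes on $F$. This proves (∗).

If $\ell_i=\infty$ for some $i$, then (i) holds by Theorem 3.5. Assume that all $\ell_i$ are finite, and fix $i$. By Lemma 3.2, no vector of $P$ satisfies (3.3).

Suppose that $\ell_i\ge2$. Then some $v\in Z(A_1)$ has $a_i^Tv<0$, and $a_j^Tv\le0$ for $j\in A_1$. Apply (∗) with $J=A_1$, and let $v_0$ be full for $A_0$. For small $\tau>0$, the vector $v''=v'+\tau v_0\in P$ satisfies

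$$b_i^Tv''=0,\qquad a_j^Tv''<0\quad(j\in A_1),\qquad b_j^Tv''>0\quad(j\notin A_1).$$

As $i\in A_1$, it satisfies (3.3), a contradiction. Thus $\ell_i=1$.

Now let $\bar x\in E$, and suppose that $Z(I)$ contains a vector $v\ne0$. Put $J=\{j:b_j^Tv=0\}$. Then $i\in J$, and $a_j^Tv=c_j^Tv\le0$ for $j\in J$. The vector $v'$ given by (∗) satisfies (3.3), again a contradiction. So $Z(I)=\{0\}$, all $D_h$ equal $I$, and $k_i(\bar x)=\infty$.

Corollary 3.6 now gives (ii). By Lemma 3.2, $\gamma_*$ does not depend on the $\alpha_j$. □

Both alternatives can occur on open sets of numerators with $E\ne\emptyset$. Take $K=\mathbb R_+$, $q_1=1$, $q_2=1+x$ and $a_2>\alpha_2$. Then $0\in E$, and (i) holds for $a_1<0$, while (ii) holds for $a_1>0$.

Question (Q3) of [10] lets the denominators vary as well. In that setting the answer is simpler.

**Corollary 4.6** *Fix $m$, $n$ and the number of constraints. The data $\big((a_j,\alpha_j,b_j,\beta_j)_{j\in I},C,d\big)$ that satisfy the standing assumptions and have $E\ne E^{Ge}$ form a Lebesgue null set.*

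*Proof* If $E\ne E^{Ge}$, then by Remark 3.8 there are $i\in I$ and $v\in P\setminus\{0\}$ with $b_i^Tv=0$. By (2.1), $b_i$ then lies on the boundary of the convex cone $\{b:\ b^Tv'\ge0\ \text{for all } v'\in P\}$. For each fixed $C$, this boundary is a null set. The condition is semi-algebraic in $(C,b_i)$, so Fubini's theorem applies. □

The null set used in this proof contains every problem with an unbounded constraint set and a constant denominator. Theorem 4.5 covers such problems too.

When $K$ contains no line, a small change of the data makes an improper solution proper. The exponent $\gamma(\bar x)$ also gives the size of the resulting constant.

**Proposition 4.7** *Let $\bar x\in E$, and let $\omega\in\mathbb R^n$ satisfy $\omega^Tv>0$ for all $v\in P\setminus\{0\}$. Put*

$$q_j^\eta(x)=q_j(x)+\eta\,\omega^T(x-\bar x),\qquad f_j^\eta(x)=f_j(\bar x)+\frac{c_j^T(x-\bar x)}{q_j^\eta(x)} .$$

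*For small $\eta>0$, the denominators $q_j^\eta$ are positive on $K$ and $\bar x$ is properly efficient for $f^\eta$. Its Geoffrion constant $M^\eta$ over all of $K$ satisfies $1+M^\eta\asymp\eta^{-\gamma(\bar x)}$ as $\eta\downarrow0$.*

*Proof* The set $K$ is the sum of a polytope and $P$. So there are $\theta,N>0$ with $\omega^T(x-\bar x)\ge\theta\|x-\bar x\|-N$ on $K$. For $\eta\le\min\{1,\mu/(2N)\}$ we obtain

$$q_j^\eta(x)\ge\tfrac12q_j(x)+\eta\theta\|x-\bar x\|\qquad(x\in K).\tag{4.3}$$

Gains and losses keep their signs, so $\bar x$ remains efficient. Put $R=1/\eta$. For $x\in K$ with $\|x-\bar x\|\le R$ we have $q_j^\eta(x)\asymp q_j(x)$, uniformly in $\eta$. Hence $M(\bar x,R)\lesssim M^\eta$, which gives the lower estimate.

Now let $x\in K$ be arbitrary, with gain $t>0$ in $f_i^\eta$ and largest loss $u$. Put $z=(x-\bar x)/q_i^\eta(x)$. By (4.3), $z$ satisfies (3.4) with a constant independent of $x$ and $\eta$. Moreover,

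$$c_j^Tz\le u\,\frac{q_j^\eta(x)}{q_i^\eta(x)}=u\Big(b_j^Tz+\eta\,\omega^Tz+\frac{q_j(\bar x)}{q_i^\eta(x)}\Big),$$

and the last two terms in parentheses are uniformly bounded. So (3.5) holds as well. The upper estimate in Theorem 3.5 was derived from (3.4) and (3.5) alone. Therefore $t/u\lesssim R^{\gamma(\bar x)}$. □

### 4.4 Approximation by bounded problems

Theorem 3.5 describes how the Geoffrion constant deteriorates when a truncation of $K$ is enlarged. The next result shows how large the truncation has to be for a prescribed accuracy.

**Theorem 4.8** *Let $\nu=\min\{m,n\}$ and let $B\subset\mathbb R^m$ be bounded. There is $N>0$ such that, for every $y\in B\cap\operatorname{cl}\big(f(K)+\mathbb R_+^m\big)$ and every $\varepsilon\in(0,1]$, some $x\in K$ satisfies*

$$f(x)\le y+\varepsilon e,\qquad\|x\|\le N\varepsilon^{-\nu}.$$

*For given $m$ and $n$, no exponent smaller than $\nu$ works for all problems.*

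*Proof* Equip the space of multi-affine polynomials on $\mathbb R^m$ with the maximum norm of the coefficients. Put $r=|\mathcal Q|$. The function

$$(Q_1,\dots,Q_r)\mapsto\max_{\xi\in[1/2,1]^m}\ \min_{1\le s\le r}|Q_s(\xi)|$$

is continuous and positive on the compact set of $r$-tuples of polynomials of norm one. Let $\theta>0$ be its minimum there.

For $Q\in\mathcal Q$, the top-degree coefficients of $\xi\mapsto Q(y+\varepsilon\xi)$ are those of $Q$ multiplied by $\varepsilon^{\deg Q}$. So this polynomial has norm at least $\delta\varepsilon^\nu$, where $\delta>0$ depends only on $\mathcal Q$. Hence there is $\xi\in[1/2,1]^m$ with $|Q(y+\varepsilon\xi)|\ge\theta\delta\varepsilon^\nu$ for all $Q\in\mathcal Q$. By the choice of $y$, the set $K(y+\varepsilon\xi)$ is nonempty. Lemma 2.5, applied to $B+[0,1]^m$, gives the required point.

For sharpness, take $K=\mathbb R_+^\nu$, $f_1=1/(1+x_1)$ and $f_j=(1+x_{j-1})/(1+x_j)$ for $2\le j\le\nu$. The points with $1+x_j=s^j$, $s\to\infty$, show that $0\in\operatorname{cl}f(K)$. Since $f_1\cdots f_\nu=1/(1+x_\nu)$, the inequality $f(x)\le\varepsilon e$ forces $1+x_\nu\ge\varepsilon^{-\nu}$. Add zero criteria or zero variables as in Theorem 4.3. □

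## 5 Concluding remarks and open questions

Improper efficiency in a LFVOP has two sources. In the first, a fixed gain can be obtained for an arbitrarily small loss $u$ by moving a distance of order $u^{-k}$. This depends on the solution and contributes the exponent $1/k$. In the second, a large loss $u$ yields a gain of order $u^\ell$ with $\ell\ge2$, or an unbounded gain. This affects all efficient solutions at once and contributes the exponent $1-1/\ell$ or $1$. Theorem 3.5 shows that these two mechanisms determine the growth completely.

The constants in (3.10) depend on $\bar x$, and we do not claim that they are uniform on $E$. Corollary 3.6 tests one efficient solution at a time. When the numerators are in general position and $E\neq\emptyset$, Theorem 4.5 decides the equality $E=E^{Ge}$ without reference to any solution.

We leave the following questions open.

1. *Can the leading coefficient of $M(\bar x,R)$ as $R\to\infty$ be expressed through the cones $Z(D_h)$ and $Z(A_h)$?*
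2. *For a fixed constraint set and fixed denominators, what is the codimension of the set of numerators for which a given exponent in $(0,1)$ occurs?*
3. *Which exponents are possible when $K$ is defined by convex quadratic inequalities and $M(\bar x,R)$ is finite for every $R$?*

## References

1. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
2. Charnes, A., Cooper, W.W.: Programming with linear fractional functionals. Naval Res. Logist. Q. **9**, 181–186 (1962)
3. Chew, K.L., Choo, E.U.: Pseudolinearity and efficiency. Math. Program. **28**, 226–239 (1984)
4. Choo, E.U.: Proper efficiency and the linear fractional vector maximum problem. Oper. Res. **32**, 216–220 (1984)
5. Choo, E.U., Atkins, D.R.: Connectedness in multiple linear fractional programming. Manag. Sci. **29**, 250–255 (1983)
6. Geoffrion, A.M.: Proper efficiency and the theory of vector maximization. J. Math. Anal. Appl. **22**, 618–630 (1968)
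7. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
8. Huong, N.T.T., Luan, N.N., Yen, N.D., Zhao, X.P.: The Borwein proper efficiency in linear fractional vector optimization. J. Nonlinear Convex Anal. **20**, 2579–2595 (2019)
9. Huong, N.T.T., Wen, C.-F., Yao, J.-C., Yen, N.D.: Proper efficiency in linear fractional vector optimization via Benson's characterization. Optimization **72** (2023)
10. Huong, N.T.T., Yao, J.-C., Yen, N.D.: Geoffrion's proper efficiency in linear fractional vector optimization with unbounded constraint sets. J. Global Optim. **78**, 545–562 (2020)
11. Huong, N.T.T., Yao, J.-C., Yen, N.D.: New results on proper efficiency for a class of vector optimization problems. Appl. Anal. (2020). https://doi.org/10.1080/00036811.2020.1712373
12. Huong, N.T.T., Yen, N.D.: Improperly efficient solutions in a class of vector optimization problems. arXiv:2008.00491 (2020)
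13. Isermann, H.: Proper efficiency and the linear vector maximum problem. Oper. Res. **22**, 189–191 (1974)
14. Jiao, L., Lee, J.H., Pham, T.-S.: Pareto optimality under nondegeneracy at infinity. arXiv:2610.24983 (2026)
15. Kim, D.S., Mordukhovich, B.S., Pham, T.-S., Tuyen, N.V.: Existence of efficient and properly efficient solutions to problems of constrained vector optimization. arXiv:1805.00298 (2018)
16. Rothblum, U.G.: Algebraic eigenspaces of nonnegative matrices. Linear Algebra Appl. **12**, 281–292 (1975)
17. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
18. Steuer, R.E.: Multiple Criteria Optimization: Theory, Computation and Application. Wiley, New York (1986)
19. Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM J. Optim. **10**, 1228–1248 (2000)
20. Tuyen, N.V.: A note on approximate proper efficiency in linear fractional vector optimization. Optim. Lett. **16**, 1835–1845 (2022)
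21. Wong, K.-T.: The eigenvalue problem $\lambda Tx+Sx$. J. Differ. Equ. **16**, 270–280 (1974)
22. Yen, N.D., Phuong, T.D.: Connectedness and stability of the solution set in linear fractional vector optimization problems. In: Giannessi, F. (ed.) Vector Variational Inequalities and Vector Equilibria, pp. 479–489. Kluwer, Dordrecht (2000)
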